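\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MID}{\mathrm{MID}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{On the Worst-Case Incentive to Deviate\\ under Quadratic Core Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core selecting auctions often set prices by projecting the Vickrey prices onto the core, or onto the minimum revenue core (MRC). Abhishek and Hajek proved that the price of the central buyer of a star network then rises no faster than her bid, and they conjectured that the star assumption can be dropped. We settle the conjecture. For single-parameter buyers and projection onto the core, it holds in all markets with $w$ winners if and only if $w\le5$. For larger $w$, the worst-case rate of increase is $\frac12\sqrt{w-1}-O(w^{-1/2})$. For projection onto the MRC, it holds if and only if $w\le9$, and for larger $w$ the worst-case rate is $\frac14(1+\sqrt w)-O(w^{-1/2})$. Both error terms vanish for infinitely many $w$. If the buyer also has one losing bid, held fixed, the worst-case rate becomes $w^{(1/2+o(1))w}$ for both rules, and it is at least that large for every rule that selects from the MRC.
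\end{abstract}

\section{Introduction} \label{sec:intro}
When items are complements, Vickrey prices can be so low that losing buyers have offered more than the winners pay \cite{AM}. Core selecting auctions \cite{DM} rule this out, at the cost of making a winner's price depend on her own bid. The \emph{quadratic payment rule} chooses the core price vector nearest to the Vickrey vector in Euclidean distance. Its \emph{MRC variant}, which is used in spectrum auctions, chooses the nearest vector among the core vectors of minimum revenue \cite{DC}.

Following Erdil and Klemperer \cite{EK}, Abhishek and Hajek \cite{AH} assessed these rules by the \emph{marginal incentive to deviate} (MID), the rate at which a winner's price increases with her bid. A first price auction has MID one. A larger MID means that a winner who shades her bid by a dollar saves more than a dollar. The main result of \cite{AH} is that both rules have MID at most one for the central buyer in a star network of single-parameter buyers. It is conjectured there that the quadratic rule obeys this bound in general. It is also shown there that no core selecting rule has worst-case MID below $1-\frac1w$ when there are $w$ winners.

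Much of the later work asks whether the price can \emph{fall} as the bid rises. Bosshard, Wang and Seuken \cite{BWS} showed that it can under the MRC variant. In their single-parameter example, one winner's bid lowers another's Vickrey price, which slides the projection along a face of the core; our single-parameter examples use the same effect. Fritsch et al.\ \cite{FLMWW} gave conditions that exclude a fall, and Markakis and Tsikiridis \cite{MT} found MRC rules that exclude it for single-parameter buyers. Bosshard and Seuken \cite{BS1} computed price derivatives for two local buyers and one global buyer. The influence of a buyer's losing bids on her price is studied in \cite{BO,BWS,BS2}. To our knowledge, none of these papers decides the conjecture.

This paper determines how large the MID can be in terms of the number $w$ of winners, with no restriction on the bundles or on the number of losing buyers. The results are as follows.
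\begin{enumerate}
\item For a single-parameter buyer in any market, the MID is at most $\max\{1,\frac12\sqrt{w-1}\}$ under the quadratic rule, and at most $\max\{1,\frac14(1+\sqrt w)\}$ under its MRC variant. Each bound is attained for infinitely many $w$, and to within $O(w^{-1/2})$ for all $w$. The conjectured bound of one holds precisely for $w\le5$ and $w\le9$, respectively.
\item If buyers may bid on several bundles, and only the winning bid is varied, the worst-case MID of both rules is $w^{(1/2+o(1))w}$. The lower bound needs just one buyer with two bids, and it applies to every rule that selects from the MRC.
\item If the Euclidean distance is replaced by the $\ell_q$ distance, with $1<q<\infty$ and $q\ne2$, the worst-case MID is at least $w^{(1/2+o(1))w}$ even for single-parameter buyers.
\end{enumerate}
We also observe that the bound $1-\frac1w$ of \cite{AH} is attained by a rule that does not minimize revenue.

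Section \ref{sec:model} sets up the model and gives a counterexample with six winners. Section \ref{sec:single} treats single-parameter buyers. Section \ref{sec:general} treats general bids and other payment rules. Section \ref{sec:conclusions} lists some open questions.

\section{Model and Preliminaries} \label{sec:model}
Each buyer submits finitely many nonnegative bids on bundles of items, and at most one of them can be accepted. A \emph{single-parameter} buyer submits just one bid. A \emph{single-parameter market}, which is the model of \cite{AH}, has only such buyers. An \emph{allocation} $X$ is a set of bids on disjoint bundles, at most one from each buyer, and $b(X)$ is their sum. Fix an efficient allocation $X^*$, meaning one that maximizes $b(X)$. Let $W$ be its set of winners, and let $w=|W|$. Winner $i$ has accepted bid $b_i$, price $p_i$, and \emph{surplus} $u_i=b_i-p_i$. Losers pay nothing.

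For $S\subseteq W$, write $u(S)=\sum_{i\in S}u_i$ and let $\one_S$ be the indicator vector of $S$. Put $\one=\one_W$ and $e_i=\one_{\{i\}}$. The span of a family of sets means the span of their indicator vectors, and $\|\cdot\|$ is the Euclidean norm.

Let $D(X)$ be the set of winners who have no bid in $X$, and let $\gamma(X)=b(X^*)-b(X)$. The seller's revenue is $b(X^*)-u(W)$. By switching to $X$ and leaving each buyer in $X$ her current surplus, he could collect $b(X)-u(W\setminus D(X))$. The \emph{core} is therefore the polytope
\begin{equation}\label{eq:core}
u\ge0,\qquad u(D(X))\le\gamma(X)\ \text{ for all }X.
\end{equation}
The constraints $u\ge0$ express individual rationality (IR). The Vickrey prices $v_i$ give the surpluses
\begin{equation}\label{eq:vickrey}
\pi_i=b_i-v_i=\min\{\gamma(X): i\in D(X)\}.
\end{equation}
Note that $\pi-u=p-v$. The MRC is the set of core vectors that maximize $u(W)$. The quadratic rule minimizes $\|\pi-u\|$ over the core, and the MRC variant minimizes it over the MRC.

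Call one of the winners buyer zero. Add $\theta$ to her winning bid, keeping all other bids fixed, including any others of her own. Let $\theta$ range over the closed interval on which $X^*$ is efficient. Then
\[
\gamma_\theta(X)=\gamma_0(X)+\epsilon(X)\theta,
\]
where $\epsilon(X)=0$ if $X$ contains her winning bid and $\epsilon(X)=1$ otherwise. Thus $0\in D(X)$ implies $\epsilon(X)=1$, and the converse holds if she is a single-parameter buyer. Her MID is the supremum of $(p_{0,\theta'}-p_{0,\theta})/(\theta'-\theta)$ over $\theta<\theta'$. For a continuous piecewise linear price, this is the largest slope. The \emph{worst-case MID} is the supremum over a stated class of markets and over the choice of buyer zero. All our examples have a unique efficient allocation, so they do not depend on how ties are broken.

Write the constraints \eqref{eq:core} as $a_k\cdot u\le c_k+\epsilon_k\theta$. Either $a_k=\one_{D(X)}$ and $\epsilon_k=\epsilon(X)$ for some $X$, or $a_k=-e_i$ and $c_k=\epsilon_k=0$. For a set $T$ of constraints, let $K_T$ be the convex cone generated by $\{a_k:k\in T\}$. By the Karush-Kuhn-Tucker conditions, a core vector $u$ is chosen by the quadratic rule if and only if some set $T$ of constraints tight at $u$ satisfies
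\begin{equation}\label{eq:kkt}
\pi-u\in K_T.
\end{equation}
It is chosen by the MRC variant if and only if some such $T$ satisfies
\begin{equation}\label{eq:kktmrc}
\one\in K_T\quad\text{and}\quad \pi-u\in K_T+\R\one.
\end{equation}
The first condition in \eqref{eq:kktmrc} says that $u$ is in the MRC. The second accounts for the added constraint that $u(W)$ equal its maximum.

The following example already refutes the conjecture. The items are $0,1,\dots,5$, and the indices $1,\dots,5$ are read cyclically. Buyer zero bids $b\in[7,25]$ for item $0$. For $1\le j\le5$, buyer $j$ bids $30$ for item $j$, one rival bids $30$ for $\{0,j\}$, and another rival bids $55$ for $\{0,j,j+1\}$. Buyers $0,\dots,5$ win, with $v_0=0$ and $v_j=30-b$. The core is given by $0\le p_i\le b_i$ and
\[
p_0+p_j\ge30,\qquad p_0+p_j+p_{j+1}\ge55.
\]
Put $t=(2b-5)/9$ and $p=v+t(5,2,2,2,2,2)$. The five constraints on triples are tight, and $p-v$ is $t$ times the sum of their indicator vectors. Moreover,
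\[
p_0+p_j-30=\tfrac59(b-7)\ge0,\qquad b-p_0=\tfrac19(25-b)\ge0,
\]
and $0<p_j<30$. By \eqref{eq:kkt}, the quadratic rule selects $p$. The MID is thus at least $10/9$. Raising the bid from $7$ to $25$ raises the price from $5$ to $25$.

\section{Single-Parameter Setting} \label{sec:single}
This section gives matching upper and lower bounds for the two rules. Let $\MID^{C}_w$ and $\MID^{MRC}_w$ denote the worst-case MID of the quadratic rule and of its MRC variant, over single-parameter markets with $w$ winners.

\subsection{Quadratic payment rule and the MID} \label{sec:qpr}
The main result is the following.

\begin{prop}\label{prop:core}
(a) Suppose buyer zero is a single-parameter buyer; the other buyers are arbitrary. Under the quadratic rule, $p_{0,\theta}$ is continuous and piecewise linear, with slope at most $\max\{1,\frac12\sqrt{w-1}\}$.

(b) $\MID^C_w=1$ for $3\le w\le5$. For $w\ge6$,
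\[
1<\frac{\sqrt{w-1}}2-\frac1{8\sqrt{w-1}}\le\MID^C_w\le\frac{\sqrt{w-1}}2 .
\]
The last inequality is an equality if and only if $w-1$ is a perfect square.
\end{prop}

The proof rests on four lemmas. The first two show that the derivative of the price vector is an orthogonal projection. The other two construct markets in which a prescribed derivative occurs. They are stated in enough generality to be used again in Section~\ref{sec:general}.

\begin{lemma}\label{lem:pieces}
In any market, under either rule, $u_\theta$ is continuous. The range of $\theta$ divides into finitely many intervals, called pieces, on which $u_\theta$ and $\pi_\theta$ are affine. For each piece there are a set $F\subseteq W\setminus\{0\}$ and a set $T$ of constraints such that, with $L=\spn\{a_k:k\in T\}$, the derivatives satisfy
\begin{equation}\label{eq:piece}
\pi'=e_0+\one_F,\quad \pi'-u'\in L,\quad a_k\cdot u'=\epsilon_k\ \ (k\in T).
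\end{equation}
For the MRC variant, also $\one\in L$.
\end{lemma}
\begin{proof}
By \eqref{eq:vickrey}, $\pi_{i,\theta}$ is the minimum of finitely many affine functions with slopes in $\{0,1\}$, and for $i=0$ all the slopes are one. So the range of $\theta$ is a finite union of closed intervals on each of which $\pi'=e_0+\one_F$ for some $F$.

Fix such an interval $I$ and a set $T$. Consider the pairs $(\theta,u)$ such that $\theta\in I$, the vector $u$ is in the core at $\theta$, the constraints in $T$ are tight, and \eqref{eq:kkt} holds (or \eqref{eq:kktmrc}, for the MRC variant). These pairs form a polyhedron contained in the graph of $\theta\mapsto u_\theta$. If it is nonempty, it is therefore the graph of an affine function on a closed interval. The finitely many choices of $I$ and $T$ cover the whole graph, so $u_\theta$ is continuous and piecewise linear.

On each of the resulting intervals, $\pi_\theta-u_\theta\in L$ and $a_k\cdot u_\theta=c_k+\epsilon_k\theta$ for $k\in T$. For the MRC variant, the first relation uses $\one\in K_T\subseteq L$. Differentiating gives \eqref{eq:piece}.
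\end{proof}

The set $F$ consists of the winners whose Vickrey prices fall as buyer zero raises her bid. Let $x=p'=e_0-u'$ be the derivative of the price vector on a piece.

\begin{lemma}\label{lem:projection}
If buyer zero is a single-parameter buyer, then on each piece either $x_0=1$, or $x$ is the orthogonal projection of $-\one_F$ onto $L^\perp$. In the second case,
\begin{equation}\label{eq:sphere}
\|x\|^2=-x(F).
\end{equation}
\end{lemma}
\begin{proof}
If $T$ contains the IR constraint of buyer zero, then $u'_0=0$ and $x_0=1$. Every other constraint satisfies $\epsilon_k=a_k\cdot e_0$. So in the remaining case \eqref{eq:piece} gives $a_k\cdot x=0$ for all $k\in T$, that is, $x\in L^\perp$. It also gives $x+\one_F=\pi'-u'\in L$. Hence $x$ is the stated projection, and $x\cdot(x+\one_F)=0$.
\end{proof}

Call a family $\cS$ of subsets of $W$ \emph{admissible} if it covers $W$ and each member has at least two elements other than $0$. The next lemma shows that the tight constraints and the motion of the Vickrey prices can be chosen independently. The idea is to let the Vickrey prices be set by rivals whose own core constraints are slack.

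\begin{lemma}\label{lem:market}
Let $\cS$ be an admissible family on a finite set $W\ni0$. Let $\epsilon_S\in\{0,1\}$ for $S\in\cS$, with $\epsilon_S=1$ whenever $0\in S$. Let $F\subseteq W\setminus\{0\}$ and $d\in(0,\frac12)^W$. There are a market and a vector $u^*$ with the following properties for all sufficiently small $|\theta|$.

(a) The efficient allocation is unique and has winners $W$, and $\pi_\theta=u^*+d+\theta(e_0+\one_F)$.

(b) The core is defined by the constraints
\begin{equation}\label{eq:tight}
u(S)\le u^*(S)+\epsilon_S\theta\qquad(S\in\cS),
\end{equation}
together with finitely many constraints that hold strictly at $(u,\theta)=(u^*,0)$.

(c) Buyer zero has at most two bids, and every other buyer has one. If $\epsilon_S=0$ whenever $0\notin S$, the market is single-parameter.
\end{lemma}
\begin{proof}
Put $u^*_0=\frac12\min_i d_i$, put $u^*_j=1$ for $j\ne0$, and let $\pi^*=u^*+d$. Then $0<\pi^*_0<1<\pi^*_j<2$ for $j\ne0$. Form the following list of triples $(S,c,\epsilon)$:
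\[
\begin{array}{ll}
(S,\,u^*(S),\,\epsilon_S) & \text{for } S\in\cS,\\
(\{0\},\,\pi^*_0,\,1), & \\
(\{0,j\},\,\pi^*_j,\,1) & \text{for } j\in F,\\
(\{j\},\,\pi^*_j,\,0) & \text{for } j\notin F\cup\{0\}.
\end{array}
\]
Triples of the first kind have $c=u^*(S)\ge2$. The others have $c>u^*(S)$.

The items are the elements of $W$ and two more, $0'$ and $\star$. Buyer $j\ne0$ bids $2$ for item $j$, and buyer zero bids $4+\theta$ for $\{0,0'\}$. These bids form $X^*$. If some triple has $0\notin S$ and $\epsilon=1$, buyer zero also bids $2$ for $\{0'\}$. For each triple, a separate rival bids the positive amount $2|\widehat S|-c$ for $\widehat S\cup\{\star\}$, where
\[
\widehat S=\begin{cases}
S\cup\{0'\}&\text{if }0\in S,\\
S\cup\{0\}&\text{if }0\notin S\text{ and }\epsilon=1,\\
S&\text{if }0\notin S\text{ and }\epsilon=0.
\end{cases}
\]
This gives (c).

The item $\star$ is the usual dummy item, which ensures that an allocation $X$ includes at most one rival. Let $(S,c,\epsilon)$ be that rival's triple, or $(\emptyset,0,0)$ if there is none. Let $\nu$ be the number of items other than $\star$ that $X$ leaves unsold. Then
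\[
\gamma_0(X)=c+2\nu,\quad S\subseteq D(X),\quad |D(X)\setminus S|\le\nu .
\]
The last inequality holds because a winner $j\ne0$ in $D(X)\setminus S$ leaves item $j$ unsold, and if $0\in D(X)\setminus S$ then $0'$ is unsold.

For each rival, exactly one allocation containing that rival has $\nu=0$. It has $D(X)=S$ and $\gamma_\theta(X)=c+\epsilon\theta$. The only allocation with no rival and $\nu=0$ is $X^*$, whose constraint is vacuous. Every allocation with $\nu\ge1$ has $\gamma_0(X)\ge2$ and
\[
u^*(D(X))\le u^*(S)+\nu<\gamma_0(X).
\]
Since also $u^*>0$, this proves (b).

Every $X\ne X^*$ has $\gamma_0(X)>0$, so $X^*$ is the unique efficient allocation for small $|\theta|$. At $\theta=0$, the minimum in \eqref{eq:vickrey} for winner $i$ is attained only by the allocation with $\nu=0$ that belongs to the triple listed with $\pi_i^*$. That triple has $\epsilon=1$ exactly when $i\in F\cup\{0\}$. This proves (a).
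\end{proof}

\begin{lemma}\label{lem:slope}
Let $\cS$ be admissible and let $F\subseteq W\setminus\{0\}$. Suppose $x\in\R^W$ satisfies $x+\one_F\in\spn\cS$. Suppose also that, for each $S\in\cS$, either $x(S)=0$, or $x(S)=-1$ and $0\notin S$.

Then there is a market as in Lemma \ref{lem:market} in which, for small $|\theta|$, the quadratic rule selects
\[
u_\theta=u^*+\theta(e_0-x),
\]
and all the constraints \eqref{eq:tight} are tight at $u_\theta$. In particular, $p'=x$. If $x(S)=0$ for all $S\in\cS$, the market is single-parameter. If $W\in\cS$, the MRC variant also selects $u_\theta$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:market} with $\epsilon_S=\one_S\cdot(e_0-x)$ and $d=\delta\sum_{S\in\cS}\one_S$, where $\delta>0$ is small enough that $d\in(0,\frac12)^W$. The vector $u_\theta$ satisfies \eqref{eq:tight} with equality, so it is in the core for small $|\theta|$. Also
\[
\pi_\theta-u_\theta=\delta\sum_{S\in\cS}\one_S+\theta(x+\one_F),
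\]
which is a positive combination of the vectors $\one_S$ for small $|\theta|$. Thus \eqref{eq:kkt} holds. If $W\in\cS$, then \eqref{eq:kktmrc} holds too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
On a piece where $x_0\ne1$, equation \eqref{eq:sphere} gives
\[
x_0^2\le\sum_{j\in F}(-x_j-x_j^2)\le\frac{|F|}4\le\frac{w-1}4 .
\]
This proves (a) and the upper bounds in (b).

To obtain slope one with three winners, let buyers $0,1,2$ bid $b,2,2$ for three distinct items, where $0<b<1$. Let a rival bid $3$ for all three. Then $v=(0,1-b,1-b)$. The vector $p=(b,\frac{3-b}2,\frac{3-b}2)$ is in the core. The rival's constraint and the IR constraint of buyer zero are tight, and
\[
p-v=\tfrac{1+b}2\one-\tfrac{1-b}2e_0 .
\]
Both rules therefore select $p$, and $p_0=b$. Additional winners of uncontested items pay zero and leave these prices unchanged. So both rules have worst-case MID at least one for every $w\ge3$.

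Now let $m=w-1\ge5$, and let $n\ge2$ be the integer nearest to $\sqrt m$. Take $F=W\setminus\{0\}$, and let $\cS$ consist of the sets $\{0\}\cup I$ with $I\subseteq F$ and $|I|=n$. Put
\[
\kappa=\frac{mn}{m+n^2},\qquad x_0=\kappa,\qquad x_j=-\frac\kappa n\quad(j\in F).
\]
Then $x(S)=0$ for $S\in\cS$. Moreover, $x+\one_F=\kappa(e_0+\frac nm\one_F)$, which is $\kappa$ times the average of the vectors $\one_S$. Lemma \ref{lem:slope} gives $\MID^C_w\ge\kappa$, and
\[
\frac{\sqrt m}2-\kappa=\frac{\sqrt m\,(n-\sqrt m)^2}{2(m+n^2)}\le\frac1{8\sqrt m}.
\]
The resulting lower bound exceeds one at $m=5$ and increases with $m$. The gap is zero if $m$ is a perfect square.

Finally, for fixed $w$ there are finitely many possible pairs $(L,F)$, and by Lemma \ref{lem:projection} all the slopes they produce are rational. Hence $\MID^C_w$ is rational, and it can equal $\frac12\sqrt m$ only if $m$ is a perfect square.
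\end{proof}

\subsection{Minimum revenue core and the MID} \label{sec:mrc}
Restricting the prices to the MRC halves the leading term, and it postpones the first failure to ten winners.

\begin{prop}\label{prop:mrc}
(a) Suppose buyer zero is a single-parameter buyer; the other buyers are arbitrary. Under the MRC variant, $p_{0,\theta}$ is continuous and piecewise linear, with slope at most $\max\{1,\frac14(1+\sqrt w)\}$.

(b) $\MID^{MRC}_w=1$ for $3\le w\le9$. For $w\ge10$,
\[
1<\frac{1+\sqrt w}4-\frac1{8\sqrt w}\le\MID^{MRC}_w\le\frac{1+\sqrt w}4 .
\]
The last inequality is an equality if and only if $w$ is a perfect square.
\end{prop}
\begin{proof}
Consider a piece where $x_0\ne1$. Since $\one\in L$ and $x\in L^\perp$, the coordinates of $x$ sum to zero. Hence $-x(F)\le\frac12\sum_i|x_i|$, and \eqref{eq:sphere} gives
\[
\sum_{i\in W}\Big(|x_i|-\frac14\Big)^2=\|x\|^2-\frac12\sum_{i\in W}|x_i|+\frac w{16}\le\frac w{16}.
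\]
Thus $x_0\le\frac14(1+\sqrt w)$. This proves (a). Together with the example of slope one above, it also settles $3\le w\le9$.

Let $w\ge10$, $m=w-1$ and $\rho=\sqrt w$. Choose an integer $n$ of the same parity as $m$ with $|n-\rho-1|\le1$. Then $2\le n\le m-2$. Split $W\setminus\{0\}$ into sets $F$ and $E$ of sizes $s=(m+n)/2$ and $r=(m-n)/2$. Let $\cS$ consist of
\begin{itemize}
\item the sets $\{0\}\cup I$ with $I\subseteq F$ and $|I|=n$,
\item the pairs $\{j,l\}$ with $j\in F$ and $l\in E$,
\item the set $W$.
\end{itemize}
Write a vector that is constant on each of $\{0\}$, $F$ and $E$ as a triple, and put
\[
\kappa=\frac{ns}{m+n^2},\qquad x=\kappa\Big(1,-\frac1n,\frac1n\Big).
\]
Then $x(S)=0$ for every $S\in\cS$; for $S=W$ this uses $s-r=n$. Since $\kappa(n^2+r+s)=ns$,
\[
x+\one_F=\kappa\Big(1,\frac ns,0\Big)+\frac{\kappa r}n\Big(0,\frac1s,\frac1r\Big).
\]
The two triples on the right are the averages of the indicator vectors of the first and second kinds of set. Lemma \ref{lem:slope} therefore gives $\MID^{MRC}_w\ge\kappa$. Using $m=\rho^2-1$ and $n^2\ge m$,
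\[
\frac{1+\rho}4-\kappa=\frac{(\rho-1)(n-\rho-1)^2}{4(m+n^2)}\le\frac{\rho-1}{8m}<\frac1{8\rho}.
\]
The stated lower bound exceeds one when $2\rho^2-1>6\rho$, which holds for $w\ge10$.

If $w$ is a perfect square, then $n=\rho+1$ has the required parity and the gap is zero. Otherwise equality is impossible, because $\MID^{MRC}_w$ is rational by the same argument as before.
\end{proof}

For $w=10$ the construction has $n=5$ and slope $35/34$.

\section{The MID for General Bids and Payment Rules} \label{sec:general}
The upper bounds of Section \ref{sec:single} use two assumptions: buyer zero has one bid, and the distance is Euclidean. We now show that the MID can be superexponential in $w$ if either one is dropped.

Let $\chi(k)$ be the largest absolute value of an entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$. It is nondecreasing in $k$, as one sees by adding a diagonal block equal to $1$. Alon and Vu \cite{AV} proved that
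\begin{equation}\label{eq:alonvu}
\chi(k)=k^{(1/2+o(1))k}.
\end{equation}

\subsection{Buyers with several bids}

\begin{prop}\label{prop:two}
(a) For every $w\ge13$ there is a market with $w$ winners, in which buyer zero has two bids and every other buyer has one, with the following property. Under the quadratic rule, and under every rule that selects from the MRC, $p_{0,\theta}$ has slope $\chi(w-12)$ near $\theta=0$.

(b) In every market with $w$ winners, the MID under the quadratic rule or its MRC variant is at most $1+\sqrt w+w^{3/2}\chi(w)$.

Hence each of these two rules has worst-case MID $w^{(1/2+o(1))w}$ over all markets with $w$ winners.
\end{prop}

The lower bound uses a vector with very unequal coordinates that is determined, up to scale, by its subsets of sum zero.

\begin{lemma}\label{lem:rigid}
Let $k\ge1$ and let $V=\{0,1,\dots,k,f,g,h\}$, a set of size $k+4$. There is $y\in\R^V$ with $y(V)=0$, $y_0=\chi(k)$, $y_g=-1$ and $y_h=1$, such that the sets $Z\subseteq V$ with $y(Z)=0$ span $y^\perp$.
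\end{lemma}
\begin{proof}
Take a matrix $G$ attaining $\chi(k)$, with rows and columns permuted so that $|(G^{-1})_{11}|=\chi(k)$. Let $(y_1,\dots,y_k)$ be the first column of $G^{-1}$, with its sign chosen so that $y_1=-\chi(k)$. Define $y_0,y_g,y_h$ as stated, and choose $y_f$ so that $y(V)=0$.

Let $R_i\subseteq\{1,\dots,k\}$ be the support of row $i$ of $G$. Then $y(R_1)=\pm1$, and $y(R_i)=0$ for $i\ge2$. The following sets therefore have sum zero: $\{g,h\}$; one of $R_1\cup\{g\}$ and $R_1\cup\{h\}$; the sets $R_2,\dots,R_k$; the pair $\{0,1\}$; and $V$.

Suppose $\xi\in\R^V$ sums to zero on all these sets and $\xi_g=0$. Taking the sets in order gives $\xi_h=0$, then $\xi_1=\dots=\xi_k=0$ because $G$ is invertible, then $\xi_0=0$, and then $\xi_f=0$. So the orthogonal complement of their span has dimension at most one. It contains $y$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
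(a) Take $V$ and $y$ from Lemma \ref{lem:rigid} with $k=w-12$. Let $W=V\cup\{g'\}\cup O$, where $g'$ and the seven elements of $O$ are new. Extend $y$ to $x\in\R^W$ by setting $x_{g'}=-1$ and $x_o=0$ for $o\in O$.

Call a partition $(S_1,S_2,S_3)$ of $W$ \emph{good} if each part has at least two elements of $O$ and
\begin{equation}\label{eq:good}
x(S_1)=x(S_2)=0,\qquad x(S_3)=-1,\qquad 0\notin S_3 .
\end{equation}
Let $\cS$ be the family of all parts of good partitions.

We claim that $\cS$ spans $\R^W$. Each of the following partitions of $V\cup\{g'\}$, in which empty parts are allowed, satisfies \eqref{eq:good}:
\begin{gather*}
(Z,\ V\setminus Z,\ \{g'\})\quad\text{for $Z\subseteq V$ with $y(Z)=0$},\\
\big((V\setminus\{g\})\cup\{g'\},\ \emptyset,\ \{g\}\big).
\end{gather*}
Each extends to a good partition by distributing $O$, and any one part can be given any prescribed two or three elements of $O$. Taking differences shows that $e_o\in\spn\cS$ for all $o\in O$. Hence $\spn\cS$ also contains $e_{g'}$, $e_g$, and every $\one_Z$ with $y(Z)=0$. Since $y_g\ne0$, the claim follows from Lemma \ref{lem:rigid}.

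The family $\cS$ is admissible, so Lemma \ref{lem:slope} applies with $F=\emptyset$. It gives a market in which the quadratic rule selects $u_\theta=u^*+\theta(e_0-x)$, with all the constraints \eqref{eq:tight} tight. For any core vector $u$ and any good partition,
\[
u(W)=\sum_{i=1}^3u(S_i)\le\sum_{i=1}^3u_\theta(S_i)=u_\theta(W).
\]
If $u(W)=u_\theta(W)$, then $u(S)=u_\theta(S)$ for all $S\in\cS$, and so $u=u_\theta$. Thus the MRC is the single point $u_\theta$. Every rule in the statement therefore has $p_0'=x_0=\chi(k)$.

(b) Consider a piece from Lemma \ref{lem:pieces}. By \eqref{eq:piece}, $u'$ and $\pi'$ have the same projection onto $L^\perp$, and its norm is at most $\sqrt w$.

If $L\ne\{0\}$, choose a basis of $L$ from the vectors $a_k$, $k\in T$, and consider the corresponding equations $a_k\cdot z=\epsilon_k$. After the IR equations are negated, their matrix has entries in $\{0,1\}$ and full row rank, and their right sides lie in $\{0,1\}$. Inverting a maximal nonsingular square submatrix gives a solution $z$ with $|z_i|\le w\chi(w)$ for all $i$. Since $u'-z\in L^\perp$, the projection of $u'$ onto $L$ has norm at most $\|z\|\le w^{3/2}\chi(w)$. The bound on $p_0'=1-u_0'$ follows.

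The final assertion follows from (a), (b) and \eqref{eq:alonvu}.
\end{proof}

The second bid is essential to the statement about all MRC rules. Suppose the Vickrey vector in the MRC variant is replaced by a fixed vector of reference prices, as in the reference rules of \cite{EK}; see also \cite{MT}. Then Lemmas \ref{lem:pieces} and \ref{lem:projection} hold with $F=\emptyset$, so the price of a single-parameter buyer has slope zero or one on every piece.

\subsection{Other distances}
One might try to restore the conjecture by measuring the distance to the Vickrey prices differently. For example, Day and Raghavan \cite{DR} minimize the $\ell_\infty$ distance over the MRC. The next result shows that, among the $\ell_q$ distances with $q>1$, the Euclidean one has by far the smallest worst case for large $w$.

\begin{prop}\label{prop:lq}
Let $w\ge10$, $1<q<\infty$ and $q\ne2$. The rule that minimizes $\|p-v\|_q$, either over the core or over the MRC, has worst-case MID at least $\frac12\chi(w-9)$ over single-parameter markets with $w$ winners. So does every rule that minimizes $\|p-v\|_\infty$ over the MRC.
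\end{prop}
\begin{proof}
Take $V$ and $y$ from Lemma \ref{lem:rigid} with $k=w-9$. Let $W=V\cup O$, where $O$ has five new elements, and extend $y$ by zero to $x\in\R^W$. Let $\cS$ consist of the sets $S$ with $x(S)=0$ and $|S\cap O|\in\{2,3\}$. This family is admissible and closed under complements. Taking differences as before shows that it spans $x^\perp$.

Let $H\in\cS$ consist of $g$, $h$ and two elements of $O$. For $\alpha,\beta\in(0,\frac12)$, let $d$ equal $\alpha$ on $H$ and $\beta$ elsewhere. Apply Lemma \ref{lem:market} with this $d$, with $F=\{g\}$, and with $\epsilon_S=1$ exactly when $0\in S$. The resulting market is single-parameter.

The vectors that make all the constraints \eqref{eq:tight} tight are those of the form
\[
u=u^*+\theta e_0-tx,\qquad t\in\R,
\]
and they are in the core when $|\theta|$ and $|t|$ are small. Adding the constraints for $S$ and $W\setminus S$ shows that, for small $|\theta|$, the MRC consists exactly of the core vectors of this form. For such a vector,
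\[
\pi_\theta-u=d+\theta e_g+tx,
\]
and the price of buyer zero is a constant plus $t\chi(k)$.

First let $q<\infty$. The vector $(d_i^{q-1})_{i\in W}$ is a positive multiple of $\one$ plus a nonnegative multiple of $\one_H$ or $\one_{W\setminus H}$. Also $\sum_{S\in\cS}\one_S=\frac12|\cS|\,\one$. So this vector is a combination of all the $\one_S$ with strictly positive coefficients. It therefore lies in $x^\perp$, and every nearby vector of $x^\perp$ lies in the cone generated by the $\one_S$. By the implicit function theorem, the equation
\[
\sum_{i\in W}x_i\,(d+\theta e_g+tx)_i^{\,q-1}=0
\]
has a differentiable solution $t(\theta)$ near $\theta=0$, with $t(0)=0$ and
\[
t'(0)=\frac{\alpha^{q-2}}{2\alpha^{q-2}+(\|x\|^2-2)\beta^{q-2}} .
\]
At $t=t(\theta)$, the negative gradient of $u\mapsto\frac1q\|\pi_\theta-u\|_q^q$ lies in $x^\perp$ and is close to $(d_i^{q-1})_{i\in W}$. It thus lies in the cone of the tight constraints. So this point is the unique minimizer over the core. It belongs to the MRC, so it is also the unique minimizer there. Since $q\ne2$, we can make $(\beta/\alpha)^{q-2}$ arbitrarily small, and then the slope $t'(0)\chi(k)$ tends to $\frac12\chi(k)$.

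For $q=\infty$, take $\alpha>\beta$ and small $\theta\ge0$. Coordinates $g$ and $h$ of $\pi_\theta-u$ are $\alpha+\theta-t$ and $\alpha+t$. The larger of them is at least $\alpha+\theta/2$, with equality only at $t=\theta/2$. At that value of $t$, the vector $u$ is in the MRC and no coordinate of $\pi_\theta-u$ exceeds $\alpha+\theta/2$ in absolute value. Hence $t=\theta/2$ is the unique minimizer, and the slope is $\frac12\chi(k)$.
\end{proof}

\subsection{A rule with the smallest worst-case MID}
The core constraints alone do not force a large MID. It suffices to scale down all the Vickrey surpluses, a device used by Parkes, Kalagnanam and Eso \cite{PKE} to balance the budget in exchanges.

\begin{prop}\label{prop:best}
The rule $u=\pi/w$ is core selecting, and its MID is $1-\frac1w$ in every market with $w$ winners.
\end{prop}
\begin{proof}
By \eqref{eq:vickrey}, $\pi\ge0$ and $\pi_i\le\gamma(X)$ for all $i\in D(X)$. Hence $u(D(X))\le|D(X)|\gamma(X)/w\le\gamma(X)$. Since $\pi_{0,\theta}$ has slope one, $p_{0,\theta}$ has slope $1-\frac1w$.
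\end{proof}

The lower bound $1-\frac1w$ of \cite{AH} for arbitrary core selecting rules is therefore best possible, even when buyers have several bids.

\section{Conclusions and Future Work} \label{sec:conclusions}
For single-parameter buyers, the bound of one on the MID extends from star networks to all markets with at most five winners, or nine for the MRC variant. Beyond that, the worst case grows like $\sqrt w$. Once a buyer can place a second bid, every rule that minimizes revenue over the core has superexponential worst-case MID.

The large slopes of Section \ref{sec:general} occur on short intervals of bids in specially built markets, and they do not by themselves imply large gains from deviating. Bounds on the expected MID under natural bid distributions would complement them. It also remains to find the exact worst case when the square roots in Propositions \ref{prop:core} and \ref{prop:mrc} are irrational. Finally, we do not know whether some rule that always selects a Pareto optimal core vector has MID at most one for buyers with several bids.

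\end{document}
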